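\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumitem}

\newcommand\eps\varepsilon
\newcommand\Spec{{\rm Spec}\,}
\newcommand\Speps{{\rm Spec}_\eps}
\newcommand\dist{{\rm dist}}
\newcommand\diag{{\rm diag}}
\newcommand\im{{\rm im\,}}
\newcommand\prop{{\rm prop}}
\newcommand\ind{{\rm ind}}
\newcommand\Ind{{\rm Ind}\,}
\newcommand\tr{{\rm tr}}
\newcommand\BDO{{\rm BDO}}
\newcommand\BDS{{\rm BDS}}
\newcommand\Hto{\stackrel{\rm H}{\to}}
\newcommand\C{{\mathbb C}}
\newcommand\Z{{\mathbb Z}}
\newcommand\N{{\mathbb N}}
\newcommand\T{{\mathbb T}}
\newcommand\cE{{\mathcal E}}
\newcommand\cF{{\mathcal F}}
\newcommand\cI{{\mathcal I}}
\newcommand\cJ{{\mathcal J}}
\newcommand\cK{{\mathcal K}}
\newcommand\Jloc{\cJ_{\rm loc}}
\newcommand\Jall{\cJ_{\rm all}}
\newcommand\bA{{\mathbf A}}
\newcommand\bC{{\mathbf C}}
\newcommand\bE{{\mathbf E}}
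\newcommand\bF{{\mathbf F}}
\newcommand\bG{{\mathbf G}}
\newcommand\bL{{\mathbf L}}
\newcommand\bR{{\mathbf R}}
\newcommand\bS{{\mathbf S}}
\newcommand\bT{{\mathbf T}}
\newcommand\bX{{\mathbf X}}
\newcommand\bY{{\mathbf Y}}
\newcommand\bPi{{\boldsymbol\Pi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{Proof}{\begin{proof}[{\bf Proof}]}{\end{proof}}

\begin{document}
\title{\bf Finite sections of band-dominated operators on $\ell^2(\Z^d)$:\\ when can spectral pollution be removed at the boundary?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.}
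Let $A$ be a band-dominated, generally non-normal, operator on $\ell^2(\Z^d,\C^N)$. We modify its finite sections on cubes in a boundary layer whose width tends to infinity at a prescribed, arbitrarily slow, rate. We show that this can always be done so that spectra, all pseudospectra, norms and norms of inverses converge to those of $A$. For band operators of norm at most one, a width proportional to the bandwidth and polynomial in $1/\delta$ reduces the pollution to the level $\delta$.
Our main theorem concerns {\sl local} modifications, whose range is bounded by the width of the layer. They achieve the same convergence, for every rate, if and only if the $K$-theoretic edge indices of the operators $A-\lambda$, $\lambda\notin\Spec A$, and of the Riesz projections of $A$ vanish. For $d=1$ this is a condition on half-line Fredholm indices, and for block Laurent operators with smooth symbols it is a condition on winding and Chern numbers.
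\end{quote}

\noindent
{\it Mathematics subject classification (2020):} 47A10; Secondary 65J10, 46L80, 47B35.\\
{\it Keywords and phrases:} finite sections, spectral pollution, pseudospectrum, condition number, index

\section{Introduction}
Cutting a finite matrix $A_n$ out of an infinite matrix $A$ creates a boundary, and the boundary has spectrum of its own. Lindner and Schmeckpeper \cite{LS} account for this effect precisely. With a band-dominated sequence $(A_n)$ they associate a set of operators, its {\sl stability indicators}, and they prove
\[
\limsup\|A_n^{-1}\|=\max_B\|B^{-1}\|,\qquad \limsup\Speps A_n=\bigcup_B\Speps B\quad(\eps>0),
\]
where $B$ runs through that set. For finite sections, $A$ is one of the indicators. The others describe the boundary. They cause spectral pollution and inflate the condition numbers $\kappa(A_n)=\|A_n\|\|A_n^{-1}\|$.

In these formulas the sequence is given. We ask whether it can be {\sl chosen} so that the boundary contributes nothing.
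\medskip

{\bf Exactness.\ }
Put $\|B^{-1}\|:=\infty$ if $B$ is not invertible. We call $(A_n)$ {\sl exact} for $A$ if
\begin{equation}\label{eq:exact}
\left.
\begin{array}{rcll}
\|A_n-\lambda\|&\to&\|A-\lambda\|,&\lambda\in\C,\\[1mm]
\|(A_n-\lambda)^{-1}\|&\to&\|(A-\lambda)^{-1}\|,\quad&\lambda\in\C,\\[1mm]
\Speps A_n&\Hto&\Speps A,&\eps\ge0.
\end{array}\quad\right\}
\end{equation}
The last line means Hausdorff convergence, and it includes the spectrum ($\eps=0$). If $A$ is invertible then an exact sequence is stable, that is $\limsup\|A_n^{-1}\|<\infty$, and $\kappa(A_n)\to\kappa(A)$.
\medskip

{\bf The operators.\ }
We work on $\ell^2(\Z^d,\C^N)$ with $d,N\in\N$ and write $|x|$ for the maximum norm on $\Z^d$. A bounded operator $A=(A_{xy})$ is a {\sl band operator} if $\prop(A):=\sup\{|x-y|:A_{xy}\ne0\}$ is finite. The norm closure of the band operators is the $C^*$-algebra $\BDO$ of {\sl band-dominated operators}.
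\medskip

{\bf Approximants: corrected sections.\ }
Let $P_n$ be the projection onto the cube $Q_n=\{x:|x|\le n\}$, so that $P_n=0$ for $n<0$, and let $E_{n,w}:=P_n-P_{n-w}$ for $w\in\N$. A {\sl correction of width $w$} is a matrix $C_n=E_{n,w}C_nE_{n,w}$. A {\sl corrected section of width $w$} is a square matrix
\begin{equation}\label{eq:corr}
A_n\ =\ P_{n'}AP_{n'}+C_n\quad\text{on }\im P_n,\qquad n-w\le n'\le n,
\end{equation}
with such a $C_n$. It agrees with $A$ on $Q_{n-w}\times Q_{n-w}$. We call $C_n$ and $A_n$ {\sl local} if $\prop(C_n)\le w$. For band operators, Dirichlet and Robin conditions are local corrections of fixed width. Periodic conditions have fixed width but are not local.
\medskip

{\bf Our results.\ } Let $A\in\BDO$.
\begin{itemize}\itemsep0mm
\item For every sequence $w_n\to\infty$, there is an exact sequence of corrected sections of widths $w_n$, in general not local (Theorem~\ref{thm:all}). If $\|A\|\le1$ and $\prop(A)\le b$ then the width $b\,\delta^{-c}$, with an absolute constant $c$, suffices to bring the pollution down to $\delta$ in the sense of Theorem~\ref{thm:poly}.
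\item Exact sequences of {\sl local} corrected sections exist for every $w_n\to\infty$ if and only if an edge index vanishes for every $A-\lambda$ with $\lambda\notin\Spec A$ and for every Riesz projection of $A$. More generally, we determine all compact sets to which local corrections can confine the instability (Theorem~\ref{thm:main}).
\item For $d=1$, the condition says that the half-line compression of $A-\lambda$ has Fredholm index zero for all $\lambda\notin\Spec A$ (Theorem~\ref{thm:d1}). For block Laurent operators on $\Z^d$ it can be read off the symbol (Theorem~\ref{thm:Laurent}).
\end{itemize}
So, for local boundary conditions, the only obstacles to \eqref{eq:exact} are topological. Non-normality, aperiodicity and corners cause no further loss, not even a constant factor in the resolvent norms.
\medskip

{\bf A remark on what is not claimed.\ }
The corrections are built from the resolvent of $A$. Our results are existence theorems for boundary conditions and not an algorithm that finds an unknown spectrum. With a fixed width we reach every positive tolerance (Proposition~\ref{prop:fixed}), while for \eqref{eq:exact} itself we let the width grow. Unlike \cite{LS}, we treat Hilbert space only.
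\medskip

{\bf History: avoiding pollution.\ }
Pseudospectra of square truncations are known to converge to those of the operator in special classes. Examples are Toeplitz operators on the half-line \cite{Bo}, quasidiagonal operators with adapted projections \cite{Br}, and pseudoergodic operators with periodic boundary conditions \cite{Co}. For general operators one uses rectangular sections \cite{Ha,CLS}. These avoid pollution but do not provide a square matrix that can stand in for $A$. Another approach adds a dissipative barrier, see \cite{CM} for recent results.
\medskip

{\bf More history: indices and liftings.\ }
For $d=1$, the relation between the half-line index and finite sections is studied in \cite{RRS}. In higher dimensions, obstructions of this kind are the subject of the bulk-edge correspondence \cite{PS,Ku,DZ}, and our edge index is its usual connecting map. That a {\sl single} class with index zero can be lifted after adding trivial summands is standard $K$-theory; see \cite{OPS} for its use in domains with corners.

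The closest forerunner of our positive results is Stampfli's theorem \cite{St}: a compact perturbation can reduce the spectrum of an operator to its Weyl spectrum. We also borrow two techniques. One is the linearization of an operator function by auxiliary unknowns, known from operator theory \cite{GKL} and from absorbing boundary conditions \cite{Gi}. The other is the spectral radius formula of Loring and Shulman \cite{LoSh}, of which Lemma~\ref{lem:sim} is a version.
\medskip

{\bf What is new here?\ }
An index condition provides a stable boundary condition for each $\lambda$ separately, with no control of the constants. Exactness needs one boundary condition for all $\lambda$, with the best possible constants. For $d\ge2$, the rank of the boundary perturbation grows with $n$, so that the theory of compact perturbations does not apply. Our main step, Proposition~\ref{prop:oka}, uses a factorization of $A-\lambda$ by a cross ratio to merge the separate boundary conditions into a holomorphic family, which can then be linearized. The construction is explicit enough to give the polynomial bound.

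\section{Two examples}

\begin{example}{\bf (shifts)\ }
Let $S$ be the shift on $\ell^2(\Z)$, with the unit circle as its spectrum. The sections $P_nSP_n$ are nilpotent, and their pseudospectra fill the disc. One entry that joins the two ends of $Q_n$ turns them into cyclic permutations, which are exact. By Theorem~\ref{thm:d1}, no local correction of width at most $n/4$ can do this.

For $S\oplus S^{-1}$, joining the two components at each end is a local correction, and again it gives a cyclic permutation. Now take any band-dominated $B$ and
\[
A=\begin{pmatrix}S&B\\0&S^{-1}\end{pmatrix}.
\]
The spectrum is still the circle and every $P_nAP_n$ is still nilpotent, but in general $A$ is neither normal nor periodic. The half-line indices of the two diagonal blocks cancel. So exact local corrected sections exist, for all widths $w_n\to\infty$.
\end{example}

\begin{example}{\bf (a Chern insulator)\ }
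Let $A$ be the selfadjoint Laurent operator on $\ell^2(\Z^2,\C^2)$ with the well-known symbol
\[
a(\theta)=\begin{pmatrix}1-\cos\theta_1-\cos\theta_2&\sin\theta_1-{\rm i}\sin\theta_2\\ \sin\theta_1+{\rm i}\sin\theta_2&\cos\theta_1+\cos\theta_2-1\end{pmatrix}.
\]
From $a^2=1+2(1-\cos\theta_1)(1-\cos\theta_2)$ we get $\Spec A=[-3,-1]\cup[1,3]$. The resolvent set is connected, whence every invertible $A-\lambda$ has edge index zero and has stable local corrected sections of its own. However, the two eigenline bundles of $a$ have Chern numbers $\pm1$. By Theorems~\ref{thm:main} and \ref{thm:Laurent}, local corrections of arbitrarily slowly growing width can confine the instability to a compact set $\Sigma\supseteq\Spec A$ exactly when both intervals lie in one connected component of $\Sigma$. So the pollution has to connect the intervals, but it can be sent along any arc in $\C$.
\end{example}

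\section{Tools and notations}\label{sec:tools}

{\bf Pseudospectra.\ }
Put $\mu(B):=1/\|B^{-1}\|$. This is the infimum of $\min(\|Bu\|,\|B^*u\|)$ over all unit vectors $u$, so that $|\mu(B)-\mu(B')|\le\|B-B'\|$. We let
\[
\Speps B:=\{\lambda\in\C:\mu(B-\lambda)\le\eps\},\qquad\eps\ge0 .
\]
For a bounded Hilbert space operator and $\eps>0$, this set is the closure of $\{\lambda:\mu(B-\lambda)<\eps\}$, see \cite{Gl,Sh}.
\medskip

{\bf Sequence algebras and boundary ideals.\ }
Let $\cF$ be the $C^*$-algebra of all bounded sequences $\bT=(T_n)$ of operators $T_n$ on $\im P_n$. In $\cF$, and in each of its unital $C^*$-subalgebras,
\[
\Spec\bT=\{\lambda:\textstyle\inf_n\mu(T_n-\lambda)=0\}.
\]
As in \cite{LS}, $\BDS$ is the closure of the sequences with $\sup_n\prop(T_n)<\infty$. Let $\Jall$ be the closure of the set of bounded sequences of corrections whose width does not depend on $n$. Let $\Jloc$ be defined likewise with local corrections. Then $\Jloc$ is an ideal of $\BDS$, and $\Jall$ is an ideal of the $C^*$-algebra $\BDS+\Jall$. For $(C_n)\in\cF$,
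\begin{equation}\label{eq:Jall}
(C_n)\in\Jall\quad\iff\quad \sup_n\big(\|C_nP_{n-w}\|+\|P_{n-w}C_n\|\big)\to0\quad\text{as }w\to\infty.
\end{equation}

\begin{convention}
In Sections~\ref{sec:tools} and \ref{sec:main}, $\cJ$ is either of the two ideals and $\cE:=\BDS+\cJ$. If $\cJ=\Jloc$ then all corrections and corrected sections are meant to be local.
\end{convention}

{\bf Lifts.\ }
A {\sl lift} of $B\in\BDO$ is an element of the coset $\Phi(B):=(P_nBP_n)+\cJ$. For band operators $B,B'$, the matrices $P_nB(I-P_n)B'P_n$ are local corrections of a fixed width. Hence $\Phi:\BDO\to\cE/\cJ$ is a unital $^*$-homomorphism. So products, inverses and holomorphic functions of lifts are lifts of the corresponding operators. Every lift of $B$ converges strongly to $B$, and its adjoint to $B^*$.

A bounded sequence of corrected sections of $B$ of fixed width is a lift, as one sees by approximating $B$ by band operators. Conversely, such sequences, even with $n'=n$ in \eqref{eq:corr}, are dense among the lifts. We often combine this with the fact that, for open $O\subseteq\C$, the condition $\Spec\bT\subset O$ survives small perturbations.
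\medskip

{\bf The edge index.\ }
Let $\partial:K_j(\cE/\cJ)\to K_{1-j}(\cJ)$, $j=0,1$, be the connecting maps of the six-term exact sequence \cite{Bl}. For $B\in\BDO$ invertible and $\Pi\in\BDO$ idempotent, put
\[
\Ind B:=\partial[\Phi(B)]\in K_0(\cJ),\qquad \Ind\Pi:=\partial[\Phi(\Pi)]\in K_1(\cJ).
\]

\begin{definition}
Let $A\in\BDO$ and let $\Sigma\supseteq\Spec A$ be compact. A {\sl $\Sigma$-projection} is the Riesz projection of $A$ for $\Sigma'\cap\Spec A$, where $\Sigma'$ is open and closed in $\Sigma$. We call $\Sigma$ {\sl admissible} if
\[
\Ind(A-\lambda)=0\ \text{ for all }\lambda\notin\Sigma\qquad\text{and}\qquad\Ind\Pi=0\ \text{ for all $\Sigma$-projections }\Pi.
\]
\end{definition}
By homotopy invariance, it is enough to test one $\lambda$ in each bounded component of $\C\setminus\Sigma$.
\medskip

{\bf Auxiliary unknowns.\ }
Additional unknowns at the boundary can be stored in the lattice itself.

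\begin{lemma}\label{lem:aux}
Let $B\in\BDO$ and $\zeta_1,\dots,\zeta_k\in\C$, and let $O\subseteq\C$ be open. Suppose that $\bT\in M_{k+1}(\cE)$ satisfies $\Spec\bT\subset O$ and
\begin{equation}\label{eq:aux}
\bT-\diag\big((P_nBP_n),\zeta_1,\dots,\zeta_k\big)\ \in\ M_{k+1}(\cJ).
\end{equation}
Then $B$ has a lift with spectrum in $O$. If all entries of \eqref{eq:aux} are sequences of corrections of width $w$ then the lift consists of corrected sections of width $(2k+1)w$, and its norm and resolvent norms are at most those of $\bT$.
\end{lemma}
\begin{Proof}
After a small perturbation we are in the situation of the last sentence. Then $\im P_n\oplus(\im E_{n,w})^k$ reduces $T_n$, and we restrict $T_n$ to this space.

Let $n\ge w$. For $x\in Q_n\setminus Q_{n-w}$, take the first $j$ with $|x_j|=|x|$, and move the $l$-th copy of $x$, $1\le l\le k$, to the site
\[
x+lw\,{\rm sign}(x_j)\,e_j\ \in\ Q_{n+lw}\setminus Q_{n+(l-1)w}.
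\]
This map is injective: the norm of the image determines $l$, and $j$ is its only coordinate of maximal modulus. Fix $z\in\Spec\bT$ and let the unused sites of $Q_{n+kw}$ carry the scalar $z$. The resulting matrix $B_{n+kw}$ is $P_nBP_n$ plus a matrix supported in $Q_{n+kw}\setminus Q_{n-w}$. No site was moved by more than $kw$, so that, in the local case, the latter matrix has propagation at most $(2k+1)w$. For $n<(k+1)w$, put $B_n:=zP_n$. Then $(B_n)$ has all the stated properties.
\end{Proof}

\section{Removing the pollution}\label{sec:main}
Fix $A\in\BDO$ and a compact set $\Sigma\supseteq\Spec A$. Put $\bA:=(P_nAP_n)$, $\rho(\lambda):=\dist(\lambda,\Sigma)$ and
\[
m(\lambda):=\min\big(\mu(A-\lambda),\,\rho(\lambda)\big),\qquad
M(\lambda):=\max\big(\|A-\lambda\|,\ \max_{z\in\Sigma}|z-\lambda|\big).
\]
Both functions are $1$-Lipschitz. For $\Sigma=\Spec A$ they are just $\mu(A-\lambda)$ and $\|A-\lambda\|$, and \eqref{eq:main} below implies exactness.

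\begin{theorem}\label{thm:main}
The following are equivalent:
\begin{enumerate}[label=(\roman*)]\itemsep0mm
\item $\Sigma$ is admissible;
\item each $A-\lambda$ with $\lambda\notin\Sigma$ has an invertible lift, and each $\Sigma$-projection has an idempotent lift;
\item for every open $O\supset\Sigma$, the operator $A$ has a lift with spectrum in $O$;
\item for every sequence $w_n\to\infty$, there are corrected sections $A_n$ of width $w_n$ such that
\begin{equation}\label{eq:main}
\begin{gathered}
\|A_n-\lambda\|\to M(\lambda)\quad\text{and}\quad\mu(A_n-\lambda)\to m(\lambda)\quad\text{locally uniformly in }\C,\\
\Speps A_n\ \Hto\ \Speps A\,\cup\,\{\lambda:\rho(\lambda)\le\eps\}\quad\text{for all }\eps\ge0;
\end{gathered}
\end{equation}
\item for every sequence $w_n\to\infty$, there is a bounded sequence of corrected sections $A_n$ of width $w_n$ such that $(A_n-\lambda)$ is stable for all $\lambda\notin\Sigma$.
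\end{enumerate}
\end{theorem}
The proof takes the rest of this section.

\subsection{One obstruction at a time}
\begin{proof}[\bf Proof of (i)$\Leftrightarrow$(ii)]
By exactness of the six-term sequence, an index vanishes if and only if the class in question comes from $K_*(\cE)$. So (ii) implies (i).

For the converse, recall that an element of the identity component of $GL_k(\cE/\cJ)$ is a product of exponentials and hence has an invertible preimage. If $\Ind B=0$ then, for large $k$, the matrix $\diag(\Phi(B),1_k)$ differs by such a factor from the image of an invertible matrix over $\cE$. So it has an invertible preimage, and Lemma~\ref{lem:aux} applies with $O=\C\setminus\{0\}$.

If $\Ind\Pi=0$ then, for suitable $k$ and $l$, the matrix $\diag(\Phi(\Pi),1_k,0_l)$ is conjugate, by an element of the identity component, to the image of an idempotent matrix over $\cE$. So it has an idempotent preimage. Lemma~\ref{lem:aux} gives a lift of $\Pi$ whose spectrum misses the line ${\rm Re}\,z=\frac12$. Its Riesz projection for ${\rm Re}\,z>\frac12$ is an idempotent lift of $\Pi$.
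\end{proof}

\subsection{All spectral parameters at once}
\begin{proposition}\label{prop:oka}
Conditions (ii) and (iii) are equivalent.
\end{proposition}
\begin{Proof}
Assume (iii). Given $\lambda\notin\Sigma$, choose $O\not\ni\lambda$ and subtract $\lambda$ from the lift. Given an open and closed subset $\Sigma'$ of $\Sigma$, let $O$ be a union of disjoint neighbourhoods of $\Sigma'$ and $\Sigma\setminus\Sigma'$, and take the corresponding Riesz projection of the lift. This proves (ii).

Now assume (ii) and let $\eta>0$. We construct a lift with spectrum in $\{\rho<\eta\}$.
\smallskip

{\sl Step 1: a factorization.}
Let $\Omega$ be the union of the open discs of radius $\eta/4$ around the points of a maximal $\eta/8$-separated subset of $\Sigma$. It contains $\{\rho<\eta/8\}$. Let $\Omega_1,\dots,\Omega_r$ be its components, fix $z_i\in\Omega_i$, and let $\Pi_i$ be the $\Sigma$-projection for $\Sigma\cap\Omega_i$. The set
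\[
W:=\{\rho>\eta/2\}\cup\{\infty\}
\]
is open in the Riemann sphere and has distance at least $\eta/4$ from $\Omega$.

Let $W'$ be a component of $W$. If $\infty\in W'$, put $\lambda':=\infty$ and $\ell(z):=1$. Otherwise fix $\lambda'\in W'$ and put $\ell(z):=z-\lambda'$. The cross ratio
\[
q(z,\lambda):=\frac{(z-\lambda)\,\ell(z_i)}{(z_i-\lambda)\,\ell(z)},\qquad(z,\lambda)\in\Omega_i\times W',
\]
is holomorphic and has no zeros. It equals $1$ on the two slices $\{z_i\}\times W'$ and $\Omega_i\times\{\lambda'\}$. Loops in these slices generate the fundamental group of $\Omega_i\times W'$. Therefore $q=e^h$ with a holomorphic $h$ that vanishes on both slices.

Doing this for all $i$ defines $h$ on $\Omega\times W'$, and $H(\lambda):=h(A,\lambda)\in\BDO$ is holomorphic in $\lambda\in W'$. With $\gamma_i(\lambda):=(z_i-\lambda)/\ell(z_i)$ we have $z-\lambda=\gamma_i(\lambda)\ell(z)e^{h(z,\lambda)}$ for $z\in\Omega_i$. So, for finite $\lambda\in W'$,
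\begin{equation}\label{eq:fact}
A-\lambda\ =\ \gamma_1(\lambda)\ \ell(A)\ \prod_{i=1}^r\Big(I+\Big(\frac{\gamma_i(\lambda)}{\gamma_1(\lambda)}-1\Big)\Pi_i\Big)\ e^{H(\lambda)}.
\end{equation}

{\sl Step 2: a holomorphic boundary condition.}
By (ii), there are idempotent lifts $\bPi_i$ of $\Pi_i$ and an invertible lift $\bL$ of $\ell(A)$. We take $\bL=1$ if $\ell=1$. Put
\begin{equation}\label{eq:F}
\bF(\lambda)\ :=\ \gamma_1(\lambda)\ \bL\ \prod_{i=1}^r\Big(1+\Big(\frac{\gamma_i(\lambda)}{\gamma_1(\lambda)}-1\Big)\bPi_i\Big)\ \exp\big((P_nH(\lambda)P_n)\big).
\end{equation}
By \eqref{eq:fact}, this is a lift of $A-\lambda$. The factors need not commute, but each is invertible, since $1+(t-1)\bPi_i$ has the inverse $1+(t^{-1}-1)\bPi_i$ for $t\ne0$. We define $\bF$ in this way on every component of $W$.

Near $\infty$, $\bF(\lambda)$ is $z_1-\lambda$ times a holomorphic function with value $1$ at $\infty$. Consequently,
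\[
\bC(\lambda):=\bF(\lambda)-(\bA-\lambda)
\]
is a $\cJ$-valued holomorphic function on all of $W$, and $L:=\sup\{\|\bF(\lambda)^{-1}\|:\rho(\lambda)\ge\eta\}$ is finite.
\smallskip

{\sl Step 3: a rational boundary condition.}
Take the closed squares of a grid of mesh $\eta/100$ that meet $\{\rho\le3\eta/4\}$, and let $\Gamma$ be the positively oriented boundary of their union. On $\Gamma$ we have $3\eta/4<\rho<4\eta/5$. By Cauchy's formula,
\begin{equation}\label{eq:cauchy}
\bC(\lambda)=\bC(\infty)+\frac1{2\pi{\rm i}}\int_\Gamma\frac{\bC(\zeta)}{\lambda-\zeta}\,d\zeta,\qquad\rho(\lambda)\ge\eta.
\end{equation}
Approximate the integral, uniformly in $\lambda$, by a quadrature sum, and then approximate the coefficients by sequences of fixed width. This gives $\zeta_1,\dots,\zeta_k\in\Gamma$ and bounded sequences $\bC_0,\dots,\bC_k$ of corrections of one width $w$ with
\begin{equation}\label{eq:rat}
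\Big\|\bC(\lambda)-\bC_0-\sum_{l=1}^k\frac{\bC_l}{\lambda-\zeta_l}\Big\|\le\frac1{2L},\qquad\rho(\lambda)\ge\eta.
\end{equation}

{\sl Step 4: a constant boundary condition.}
With $\bE:=(E_{n,w})$, put
\[
\bT:=\begin{pmatrix}\bA+\bC_0&\bC_1&\cdots&\bC_k\\ \bE&\zeta_1&&\\ \vdots&&\ddots&\\ \bE&&&\zeta_k\end{pmatrix}.
\]
Let $\rho(\lambda)\ge\eta$. Then $|\lambda-\zeta_l|\ge\eta/5$. Because $\bC_l\bE=\bC_l$, eliminating the last $k$ unknowns from $\bT-\lambda$ leaves the Schur complement $\bA-\lambda+\bC_0+\sum_l(\lambda-\zeta_l)^{-1}\bC_l$. By \eqref{eq:rat}, it is within $1/(2L)$ of $\bF(\lambda)$ and so has an inverse of norm at most $2L$. Hence $\Spec\bT\subset\{\rho<\eta\}$, and Lemma~\ref{lem:aux} finishes the proof.
\end{Proof}

\subsection{From spectra to pseudospectra}
The lift just constructed can have enormous resolvent norms. A similarity at the boundary repairs this. The following lemma is essentially due to Loring and Shulman \cite{LoSh}. We give a proof because its formula is needed in Section~\ref{sec:all}.

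\begin{lemma}\label{lem:sim}
Let $\bX_1,\dots,\bX_s$ be commuting lifts of contractions $B_1,\dots,B_s\in\BDO$, and let each $\bX_i$ have spectral radius less than $1$. Then there is an invertible $\bS\in1+\cJ$ with $\|\bS\bX_i\bS^{-1}\|\le1$ for all $i$.
\end{lemma}
\begin{Proof}
The elements $\bY_i:=\bX_i^*\bX_i-(P_nB_i^*P_nB_iP_n)$ are selfadjoint and lie in $\cJ$. With $\bY:=\sum_i|\bY_i|$ we have $\bX_i^*\bX_i\le1+\bY$. By the assumption on the spectral radii,
\begin{equation}\label{eq:G}
\bG:=\sum_{\alpha\in\N_0^s}(\bX^\alpha)^*\,\bY\,\bX^\alpha
\end{equation}
converges in $\cJ$. Now $\bX_i^*\bG\bX_i$ is the part of this sum with $\alpha_i\ge1$, so that it is at most $\bG-\bY$. Hence $\bX_i^*(1+\bG)\bX_i\le1+\bG$, and we take $\bS:=(1+\bG)^{1/2}$.
\end{Proof}

\begin{proposition}\label{prop:fixed}
Assume (iii) and let $\delta>0$. There is a bounded sequence of corrected sections $A_n$ of fixed width such that, for all large $n$, the Hausdorff distance of $\Spec A_n$ and $\Sigma$ is at most $\delta$ and
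\[
\big|\mu(A_n-\lambda)-m(\lambda)\big|\le\delta,\qquad\big|\,\|A_n-\lambda\|-M(\lambda)\big|\le\delta\qquad\text{for }|\lambda|\le1/\delta.
\]
\end{proposition}
\begin{Proof}
Put $\eta:=\delta/10$, take a lift $\bT$ of $A$ with spectrum in $\{\rho<\eta\}$, and let $\Lambda$ be a maximal $\eta$-separated subset of the disc $|\lambda|\le1/\delta$. Let $f_1,\dots,f_s$ be the functions
\[
z\mapsto\frac{z-\lambda}{M(\lambda)+3\eta}\quad(\lambda\in\Lambda)\qquad\text{and}\qquad z\mapsto\frac{m(\lambda)-3\eta}{z-\lambda}\quad(\lambda\in\Lambda,\ m(\lambda)>3\eta).
\]
All $f_i(A)$ are contractions. If $\rho(z)\le2\eta$ then $m(\lambda)-2\eta\le|z-\lambda|\le M(\lambda)+2\eta$. Together with $m\le M$, this gives
\begin{equation}\label{eq:theta}
|f_i|\le1-\vartheta\quad\text{on }\{\rho\le2\eta\},\qquad\text{where }\ \vartheta:=\eta/(3\eta+\max\nolimits_\Lambda M).
\end{equation}
So Lemma~\ref{lem:sim} applies to $\bX_i:=f_i(\bT)$. The lift $\bT':=\bS\bT\bS^{-1}$ of $A$ has the same spectrum as $\bT$, and $\|f_i(\bT')\|\le1$ for all $i$.

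Approximate $\bT'$ within $\eta$ by a sequence $(T''_n)$ of corrected sections of fixed width. Passing from $\lambda$ to a nearest point of $\Lambda$, we get, for all $n$,
\begin{equation}\label{eq:onesided}
\mu(T_n''-\lambda)\ge m(\lambda)-6\eta,\qquad\|T_n''-\lambda\|\le M(\lambda)+6\eta\qquad\text{for }|\lambda|\le1/\delta.
\end{equation}
We may also assume that the spectrum of $(T_n'')$ is still in $\{\rho<\eta\}$.

It remains to insert eigenvalues throughout $\Sigma$. Let $Z\subseteq\Sigma$ be an $\eta$-net of $\Sigma$ with $t<\infty$ points. For $n>t$, put $A_n:=T''_{n-t}\oplus\Delta_n$, where $\Delta_n$ is a diagonal matrix on $Q_n\setminus Q_{n-t}$ with spectrum $Z$. For $n\le t$, put $A_n:=P_nAP_n$. These are corrected sections of fixed width. For $n>t$ they satisfy \eqref{eq:onesided} and the claim about the spectrum, as well as
\[
\mu(A_n-\lambda)\le\rho(\lambda)+\eta,\qquad\|A_n-\lambda\|\ge\max_{z\in\Sigma}|z-\lambda|-\eta .
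\]
Finally, $A_n\to A$ and $A_n^*\to A^*$ strongly, whence $\limsup\mu(A_n-\lambda)\le\mu(A-\lambda)$ and $\liminf\|A_n-\lambda\|\ge\|A-\lambda\|$. These two estimates are uniform on the disc since all functions involved are $1$-Lipschitz.
\end{Proof}

\subsection{Slowly growing widths}
\begin{proof}[\bf Proof of (iii)$\Rightarrow$(iv)$\Rightarrow$(v)$\Rightarrow$(iii)]
Assume (iii) and let $w_n\to\infty$. Apply Proposition~\ref{prop:fixed} with $\delta=1/k$ and call the width $w^{(k)}$. Choose $n_1<n_2<\cdots$ such that its estimates and $w_n\ge w^{(k)}$ hold for $n\ge n_k$. Use the $k$-th sequence for $n_k\le n<n_{k+1}$, and $P_nAP_n$ for $n<n_1$. This gives the first line of \eqref{eq:main}, and the second for $\eps=0$. For $\eps>0$, the sets $\Speps A_n$ are uniformly bounded and
\[
\{m<\eps\}\ \subseteq\ \liminf\Speps A_n\ \subseteq\ \limsup\Speps A_n\ \subseteq\ \{m\le\eps\}.
\]
The last set is $\Speps A\cup\{\rho\le\eps\}$, which is the closure of the first. Since the $\liminf$ is closed, (iv) follows. Condition (v) is a consequence of (iv) because $m>0$ outside $\Sigma$.

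Assume (v) and let $O\supset\Sigma$ be open. Let $w(n)$ be the least $w\in\N$ for which there is a corrected section $A_n$ of width $w$ with $\|A_n\|\le w$ and $\mu(A_n-\lambda)\ge1/w$ for all $\lambda\notin O$. It is finite, since $zP_n$ with $z\in\Sigma$ qualifies for large $w$. If $w(n)$ is bounded, these sections form the lift required in (iii).

Otherwise $w(n)\to\infty$ along a subsequence, and we can choose $w_n\to\infty$ with $w_n<w(n)$ infinitely often. Take $(A_n)$ from (v). It is bounded, so that Lipschitz continuity and compactness give $\liminf_n\inf_{\lambda\notin O}\mu(A_n-\lambda)>0$. But then $w(n)\le w_n$ for all large $n$, a contradiction.
\end{proof}

\section{Unrestricted corrections}\label{sec:all}
In this section $\cJ=\Jall$.

\subsection{There is no obstruction}
\begin{theorem}\label{thm:all}
For every $A\in\BDO$ and every sequence $w_n\to\infty$, there is an exact sequence of (not necessarily local) corrected sections of widths $w_n$.
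\end{theorem}
\begin{Proof}
We show that (ii) of Theorem~\ref{thm:main} always holds.

Let $B=U|B|\in\BDO$ be invertible. The square matrix $T_n:=P_nUP_n$ has a polar decomposition $T_n=V_n|T_n|$ with $V_n$ unitary, and
\begin{equation}\label{eq:polar}
V_n-T_n\ =\ V_n(1+|T_n|)^{-1}(1-T_n^*T_n)\ =\ (1-T_nT_n^*)(1+|T_n^*|)^{-1}V_n .
\end{equation}
As $(1-T_n^*T_n)$ and $(1-T_nT_n^*)$ are in $\cJ$, so is $(V_n-T_n)$, by \eqref{eq:Jall}. Hence $(V_nP_n|B|P_n)$ is a lift of $B$. It has an inverse of norm at most $\|B^{-1}\|$.

Let $\Pi\in\BDO$ be idempotent. We have $(\Pi+\Pi^*-I)^2=I+|\Pi-\Pi^*|^2\ge I$, and $\Pi':=\Pi(\Pi+\Pi^*-I)^{-1}\in\BDO$ is the orthogonal projection onto $\im\Pi$. Now put $T_n:=P_n\Pi'P_n$, and let $\chi_n$ be its spectral projection for $(\frac12,1]$. Then
\begin{equation}\label{eq:chi}
\chi_n-T_n=g(T_n)(T_n-T_n^2)=(T_n-T_n^2)g(T_n)
\end{equation}
with a function $|g|\le2$. So $(\chi_n)$ is a lift of $\Pi'$, and
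\begin{equation}\label{eq:idem}
\big(\chi_n+\chi_nP_n\Pi P_n(1-\chi_n)\big)
\end{equation}
is an idempotent lift of $\Pi'+\Pi'\Pi(I-\Pi')=\Pi$.
\end{Proof}

\subsection{A polynomial bound for the width}
\begin{theorem}\label{thm:poly}
There is an absolute constant $c$ with the following property. Let $\|A\|\le1$, $\prop(A)\le b\in\N$ and $0<\delta\le\frac12$. Then, for every $n$, there is a (not necessarily local) corrected section $A_n$ of width at most $b\,\delta^{-c}$ with
\[
\mu(A_n-\lambda)\ge\mu(A-\lambda)-\delta,\qquad\|A_n-\lambda\|\le\|A-\lambda\|+\delta\qquad\text{for }|\lambda|\le1/\delta .
\]
\end{theorem}
\begin{Proof}
Put $\eta:=\delta/10$ and $\Sigma:={\rm Spec}_\eta A\subset\{|z|\le2\}$. Then $m(\lambda)\ge\mu(A-\lambda)-\eta$ and $M(\lambda)\le\|A-\lambda\|+\eta$. So it suffices to reach \eqref{eq:onesided} with the stated width. We go through the construction again. Call a quantity {\sl polynomial} if it is at most $\delta^{-c}$, and {\sl exponential} if it is at most $\exp(\delta^{-c})$. Here $c$ is an absolute constant that is increased finitely many times.
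\smallskip

{\sl Step 1: weighted norms.}
Let $D_n$ be multiplication by $(n-|x|)/b$, which is nonnegative exactly on $Q_n$. For $\beta>0$ and $\bT\in\cF$, put
\[
[\bT]_\beta:=\sup_n\ \sup_{-\beta\le t\le\beta}\|e^{tD_n}T_ne^{-tD_n}\|,\qquad
\langle\bT\rangle_\beta:=\sup_n\ \max\big(\|e^{\beta D_n}T_n\|,\|T_ne^{\beta D_n}\|\big).
\]
For $B\in\BDO$, define $[B]_\beta$ in the same way from the matrix $B(t):=e^{tD_n}Be^{-tD_n}$, which does not depend on $n$. The norm $[\,\cdot\,]_\beta$ is submultiplicative, and the definitions give
\begin{equation}\label{eq:rules}
\begin{gathered}
[\bC]_\beta\le\langle\bC\rangle_\beta,\qquad
\langle\bT\bC\rangle_\beta,\ \langle\bC\bT\rangle_\beta\le[\bT]_\beta\langle\bC\rangle_\beta,\\
\big\langle(P_nB(I-P_n)B'P_n)\big\rangle_\beta\le[B]_\beta[B']_\beta,
\end{gathered}
\end{equation}
\begin{equation}\label{eq:cut}
\|C_n-E_{n,w}C_nE_{n,w}\|\ \le\ 2e^{-\beta w/b}\langle\bC\rangle_\beta .
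\end{equation}
From now on $1/\beta$ is polynomial. Call $B$ {\sl moderate} if $[B]_\beta$ is polynomial, and call $\bC$ {\sl thin} if $\langle\bC\rangle_\beta$ is exponential. A lift $\bT$ of $B$ is {\sl good} if $[B]_\beta$ is exponential and $\bT-(P_nBP_n)$ is thin.

By \eqref{eq:rules} and telescoping, sums and products of polynomially many good lifts are good. Likewise $\langle((P_nBP_n)^j-P_nB^jP_n)\rangle_\beta\le j[B]_\beta^j$. So $\exp((P_nBP_n))$ is a good lift of $e^B$ if $B$ is moderate.
\smallskip

{\sl Step 2: the factors are good lifts.}
With respect to shells of thickness $b$, the matrix $A$ is block tridiagonal, whence $[A]_1\le3e^2$.

If $B$ is moderate and $\|B^{-1}\|$ is polynomial then $B^{-1}$ is moderate, with a smaller $\beta$. This is the argument of Combes and Thomas \cite{CT}. The function $B(t)$ is holomorphic and bounded by $[B]_\beta$ for $|{\rm Re}\,t|<\beta$, so that $\|B(t)-B\|\le2[B]_\beta|t|/\beta$ for $|t|<\beta$. Hence $\|B(t)^{-1}\|\le2\|B^{-1}\|$ in a disc whose inverse radius is polynomial. There $B(t)^{-1}=(B^{-1})(t)$, by analytic continuation of the entries from imaginary $t$.

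In particular, $(A-z)^{-1}$ is moderate for $z\notin\Sigma$. Next, $|\partial_zh|\le8/\eta$ and $h(z_i,\cdot)=0$, and each point of $\Omega_i$ is joined to $z_i$ inside $\Omega_i$ by a polygon of polynomial length. So $|h|$ is polynomial. Take Cauchy integrals over the boundary of the union of the grid squares that meet $\Sigma$. This contour lies in $\Omega\setminus\Sigma$ and has polynomial length, whence $\Pi_i$ and $H(\lambda)$ are moderate. Then so are the orthogonal projections $\Pi_i'$.

A finite base point $\lambda'$ has $|\lambda'|\le3$. For $B=A-\lambda'$ we thus have $\Spec B^*B\subset[\eta^2,16]$, and Cauchy integrals show that $|B|^{\pm1}$ and $U=B|B|^{-1}$ are moderate. By \eqref{eq:rules}, the differences \eqref{eq:polar} and \eqref{eq:chi} are thin. So the lifts $\bL$ and $\bPi_i$ from the proof of Theorem~\ref{thm:all} are good, and $\|\bL^{-1}\|\le1/\eta$.
\smallskip

{\sl Step 3: the linearization.}
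The number $r$ is polynomial. So are $|\gamma_i/\gamma_1|^{\pm1}$ and $|1/\gamma_1|$ on $W$, and $|\gamma_1|$ for $|\lambda|\le4$. By \eqref{eq:F}, $L$ is exponential and $\bC(\lambda)$ is thin, uniformly for $\lambda\in W$ with $|\lambda|\le4$. By the maximum principle, the latter holds on all of $W$.

The contour $\Gamma$ has polynomially many edges, each of length $\eta/100$. The integrand of \eqref{eq:cauchy} is holomorphic, with an exponential bound, in the disc of radius $\eta/10$ around the midpoint of each edge. Comparison with Taylor polynomials shows that Gauss quadrature with $j$ nodes per edge has an error of at most $2^{-j}$ times an exponential quantity. Its coefficients are thin. In view of \eqref{eq:cut}, we get \eqref{eq:rat} with $k$ and $w/b$ polynomial.

Lemma~\ref{lem:aux} now yields a lift of $A$, again called $\bT$, whose width is $b$ times a polynomial quantity. Both $\|\bT\|$ and $\|(\bT-z)^{-1}\|$ for $\rho(z)\ge\eta$ are exponential. In particular, $\bT$ is good. Let $\rho(z)\ge\eta$, $|z|\le2/\delta$ and $\bR:=(P_n(A-z)^{-1}P_n)$. Then
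\[
(\bT-z)^{-1}-\bR\ =\ (\bT-z)^{-1}\big(1-(\bT-z)\bR\big)\ =\ \big(1-\bR(\bT-z)\big)(\bT-z)^{-1}.
\]
The two large brackets are thin, so that $(\bT-z)^{-1}$ is a good lift of $(A-z)^{-1}$.
\smallskip

{\sl Step 4: the similarity.}
In the proof of Proposition~\ref{prop:fixed}, $s$ and $1/\vartheta$ are polynomial, and the $\bX_i$ are good lifts by Step 3. So the $\bY_i$ are thin. They are selfadjoint, whence $\langle|\bY_i|\rangle_\beta=\langle\bY_i\rangle_\beta$ and $\bY$ is thin.

Write $\bX^\alpha$ as a Cauchy integral of the resolvent of $\bT$ over a grid contour in $\{\eta<\rho<2\eta\}$. By \eqref{eq:theta}, $[\bX^\alpha]_\beta$ is at most $(1-\vartheta)^{\alpha_1+\dots+\alpha_s}$ times an exponential quantity independent of $\alpha$. Since $\vartheta^{-s}$ is exponential, the sum $\bG$ in \eqref{eq:G} is thin. So is $\bS^{\pm1}-1=g_\pm(\bG)\bG=\bG g_\pm(\bG)$, where $|g_\pm|\le1$. Therefore $\bS\bT\bS^{-1}$ is a good lift of $A$. By \eqref{eq:cut}, it is within $\eta$ of a sequence of corrected sections with $w/b$ polynomial, and these satisfy \eqref{eq:onesided}.
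\end{Proof}

\section{Local corrections: when do the indices vanish?}
In this section $\cJ=\Jloc$. In one situation there is nothing to check.

\begin{corollary}
Let $A\in\BDO$. If the compact set $\Sigma\supseteq\Spec A$ and its complement are both connected then $\Sigma$ is admissible. In particular, the convex hull of $\Spec A$ is always admissible.
\end{corollary}
\begin{Proof}
The only $\Sigma$-projections are $0$ and $I$, and $\C\setminus\Sigma$ has no bounded component.
\end{Proof}

\subsection{Band-dominated operators on $\Z$}
Let $d=1$ and let $B\in\BDO$ be invertible. Its compressions to all right half-lines are Fredholm with the same index, $\ind_+B$. Those to left half-lines have index $-\ind_+B$. The set
\[
\Sigma_A:=\Spec A\ \cup\ \{\lambda\notin\Spec A:\ind_+(A-\lambda)\ne0\}
\]
is the spectrum with some of its holes filled in.

\begin{theorem}\label{thm:d1}
Let $d=1$ and $A\in\BDO$.

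{\bf a)} A compact set $\Sigma\supseteq\Spec A$ is admissible if and only if $\Sigma\supseteq\Sigma_A$.

{\bf b)} For every $w_n\to\infty$, there is a bounded sequence of local corrected sections of widths $w_n$ with
\[
\Speps A_n\ \Hto\ \Speps A\cup\Sigma_A,\qquad\eps\ge0 .
\]

{\bf c)} Every bounded sequence of local corrected sections whose widths are eventually at most $n/4$ has $\liminf\Speps A_n\supseteq\Speps A\cup\Sigma_A$ for all $\eps>0$.
\end{theorem}
For pseudoergodic Jacobi operators, sets of this form already arise from pure truncation \cite{CL}.

\begin{Proof}
Choose real functions $\varphi_n,\psi_n$ on $\Z$ with Lipschitz constants $O(1/n)$ and $\varphi_n^2+\psi_n^2=1$, such that $\varphi_n(x)=0$ for $x\le-n/2$ and $\psi_n(x)=0$ for $x\ge n/2$. Their commutators with a band-dominated operator tend to zero in norm.

{\bf c)} The inclusion of $\Speps A$ follows from the strong convergence of $A_n$ and $A_n^*$. Let $\lambda\notin\Spec A$. By locality, $C_n=C_n^-+C_n^+$ with one block at each end of $Q_n$. On $\{x\le n\}$, let $R_n$ be the sum of $C_n^+$ and the compression of $A$ to $\{x\le n'\}$. The functions $\varphi_n,\psi_n$ are constant on both end layers. So, uniformly for unit vectors $u$,
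\[
\|(R_n-\lambda)u\|^2=\|(A_n-\lambda)\varphi_nu\|^2+\|(A-\lambda)\psi_nu\|^2+o(1),
\]
and the same holds for the adjoints. Unless $\mu(A_n-\lambda)\to0$, some $R_n-\lambda$ is therefore invertible. But it is a finite-rank perturbation of a half-line compression of $A-\lambda$, so that $\ind_+(A-\lambda)=0$. Hence $\mu(A_n-\lambda)\to0$ on $\Sigma_A\setminus\Spec A$.

{\bf a)} Necessity follows from the last sentence and (v) of Theorem~\ref{thm:main}. For sufficiency we verify (ii).

Let $B=U|B|$ be invertible with $\ind_+B=0$, so that $\ind_+U=0$. The compressions $T_n^+$ and $T_n^-$ of $U$ to $\{x\le n\}$ and $\{x\ge-n\}$ have index zero. So they have polar decompositions with unitary factors $V_n^\pm$. Put $C_n^\pm:=V_n^\pm-T_n^\pm$. The operators $1-(T_n^\pm)^*T_n^\pm$ and $1-T_n^\pm(T_n^\pm)^*$ are, uniformly in $n$, the norm limits as $w\to\infty$ of their compressions to the $w$ sites next to the endpoint. By \eqref{eq:polar}, the same is true of $C_n^\pm$. Hence $U_n:=P_n(U+C_n^++C_n^-)P_n$ defines a lift of $U$. Uniformly for unit vectors $u$,
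\[
\|U_nu\|^2=\|V_n^+\varphi_nu\|^2+\|V_n^-\psi_nu\|^2+o(1)=1+o(1).
\]
After a change of finitely many terms, $(U_nP_n|B|P_n)$ is an invertible lift of $B$.

Next we show that every idempotent $\Pi\in\BDO$ has an idempotent lift. Let $\Pi'$ and $T_n=P_n\Pi'P_n$ be as in the proof of Theorem~\ref{thm:all}. The sequence $(T_n-T_n^2)$ is within $\frac18$ of corrections of some width $w$, and these have rank at most $2Nw$. Since $t-t^2\ge\frac3{16}$ on $[\frac14,\frac34]$, at most $2Nw$ eigenvalues of $T_n$ lie in this interval. So, among $2Nw+1$ fixed disjoint open subintervals, one is free of eigenvalues, say number $j(n)$. Let $g_j$ be continuous, equal to $0$ left of the $j$-th subinterval and equal to $1$ right of it. Each of the finitely many sequences $(g_j(T_n))_n$ is a lift of $\Pi'$. Hence so is the sequence of projections $\chi_n:=g_{j(n)}(T_n)$. Now use \eqref{eq:idem}.

{\bf b)} Apply Theorem~\ref{thm:main} to $\Sigma_A$. The boundary of $\Sigma_A$ lies in $\Spec A$, so that $\{\rho\le\eps\}\subseteq\Sigma_A\cup\Speps A$.
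\end{Proof}

\subsection{Block Laurent operators on $\Z^d$}
Let $A$ be the Laurent operator with a continuous symbol $a:\T^d\to\C^{N\times N}$. Each $\Sigma$-projection is again a Laurent operator, with an idempotent symbol $p$.

\begin{theorem}\label{thm:Laurent}
A compact set $\Sigma\supseteq\Spec A$ is admissible if and only if $[a-\lambda]=0$ in $K^1(\T^d)$ for all $\lambda\notin\Sigma$ and the vector bundle $\im p$ is stably trivial for every $\Sigma$-projection. For smooth $a$, this means that, for all these $\lambda$ and $p$ and all coordinate subtori $T$ of dimension $k\ge1$,
\[
\int_T\tr\big(((a-\lambda)^{-1}da)^k\big)=0\quad(k\text{ odd}),\qquad\int_T\tr\big(p\,(dp)^k\big)=0\quad(k\text{ even}).
\]
For $N=1$, it means that the $d$ winding numbers of $a-\lambda$ vanish for all $\lambda\notin\Sigma$.
\end{theorem}
\begin{Proof}
We use three standard facts, see \cite{Bl,PS} for the first two and \cite{Cn} for the third.
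\begin{enumerate}\itemsep0mm
\item $K^*(\T^d)$ is the exterior algebra over $\Z$ generated by the classes of the $d$ coordinate functions, and the Chern character is injective on it.
\item The connecting map $\partial_j:K^*(\T^d)\to K^*(\T^{d-1})$ of the Toeplitz extension in the $j$-th variable is, up to signs, contraction with respect to the $j$-th generator.
\item A $C^*$-algebra with a continuous action of a torus and an invariant finite trace has a Chern character on $K_0\oplus K_1$. It is natural for equivariant trace-preserving homomorphisms. For the continuous functions on that torus, with translations and Haar measure, it is the usual Chern character.
\end{enumerate}
We claim that the kernel of the edge index on $K^*(\T^d)$ consists of the elements of degree zero. These are generated by constant projections, whose finite sections are projections. So they lie in the kernel.

Conversely, let $\xi$ be in the kernel and fix $j$. Translate $Q_n$ by $ne_j$ and take entrywise limits along a free ultrafilter on $\N$. On sequences of bounded propagation, this map is contractive and multiplicative. So it extends to a unital $^*$-homomorphism $\pi$ from $\BDS$ to the band-dominated operators on the half-space $\{x_j\ge0\}$. It takes finite sections of Laurent operators to half-space Toeplitz operators. It takes $\Jloc$ into the ideal
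\[
\cI\ \cong\ \BDO(\Z^{d-1})\otimes\cK,
\]
the closure of the band operators supported at bounded distance from $\{x_j=0\}$. Here $\cK$ denotes the compact operators. By naturality of connecting maps,
\[
0=\pi_*\Ind\xi=\iota_*\partial_j\xi,
\]
where $\iota:C(\T^{d-1})\to\BDO(\Z^{d-1})$ is the inclusion of the scalar Laurent operators.

The torus $\T^{d-1}$ acts continuously on $\BDO(\Z^{d-1})$ by conjugation with characters. An invariant mean on $\Z^{d-1}$, applied to the main diagonal, is an invariant tracial state. On Laurent operators, these restrict to translations and Haar measure. By facts 3 and 1, $\iota_*$ is injective. So $\partial_j\xi=0$ for all $j$, and $\xi$ has degree zero by fact 2.

This proves the claim and the first statement. Up to nonzero factors, the integrals are the components of positive degree of the Chern character. For $N=1$, the spectrum $a(\T^d)$ is connected, so that $p\in\{0,1\}$, and $[a-\lambda]$ is the element of degree one given by the winding numbers.
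\end{Proof}

\section{What remains open}
{\bf Exactness inside $\BDS$.\ }
The local sequences of Proposition~\ref{prop:fixed} belong to $\BDS$. Those of Theorem~\ref{thm:main}\,(iv) have growing widths and need not belong to it. We do not know whether admissibility of $\Spec A$ always gives an exact sequence in $\BDS$.
\medskip

{\bf Other $\ell^p$ spaces.\ }
Lemma~\ref{lem:sim} changes the inner product and returns to $\ell^2$ by a square root. We know no substitute for this step if $p\ne2$. Whether there are further obstructions to \eqref{eq:exact} in that case is left open.

\end{document}
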